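# The Minimax Regret of the Sparse Linear Contextual Bandit Problem Under a Perturbed Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of high dimensional sparse linear contextual bandits whose adversarial contexts receive Gaussian perturbations of variance $\sigma^2$. Let $k$ be the sparsity, $m$ the number of arms and $\nu=\min\{\sigma^{-2},mk\}$. Once the horizon $T$ and the ambient dimension exceed small polynomials in $k$ and $\nu$, the minimax regret is

$$\tilde\Theta\Big(\sqrt{(k+\nu)\,T}\Big)\qquad\text{and}\qquad\tilde\Theta\Big(\sqrt{\big(k+\sqrt{k\nu\min\{m,\nu\}}\,\big)\,T}\Big)$$

against oblivious and adaptive adversaries, respectively. The best earlier bound, $\tilde O((\sqrt k/\sigma+k)\sqrt T)$, is therefore suboptimal by polynomial factors in both models. Against an oblivious adversary, a greedy algorithm is optimal whenever the perturbation helps at all. Against an adaptive adversary, a greedy algorithm is optimal whenever $\sigma^{-2}\le m$. For long horizons, both have polynomial time versions that lose only an arbitrarily small power of $m$.

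## 1 Introduction

In a sparse linear contextual bandit, each of $m$ arms shows a feature vector in $\mathbb R^d$, and the reward depends on only $k$ coordinates. One would like regret that is logarithmic in $d$. For arbitrary action sets the rate is $\sqrt{kdT}$ (Abbasi-Yadkori et al., 2012), and general contextual bandit methods give $\tilde O(\sqrt{mkT})$ (Auer et al., 2002; Foster and Rakhlin, 2020). Avoiding polynomial dependence on both $d$ and $m$ requires an assumption, usually that the contexts are i.i.d. and well conditioned (Kim and Paik, 2019; Ren and Zhou, 2020).

Kannan et al. (2018) proposed a weaker assumption: an adversary chooses the contexts, and small Gaussian noise is then added. For sparse parameters, Liu et al. (2020) state a bound of order $\sigma^{-2}\sqrt{kT\log d}$ for the greedy Lasso and raise the question of the limits of what perturbation can achieve. Sivakumar et al. (2020) obtain $\tilde O((\sqrt k/\sigma+k)\sqrt T)$. To our knowledge, the optimal joint dependence on $k$ and $\sigma$ has remained open.

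We settle this question up to logarithmic factors. The table shows the minimax regret divided by $\sqrt T$.

| Perturbation | Oblivious adversary | Adaptive adversary |
|---|---|---|
| $\sigma^{-2}\le m$ | $\sqrt k+1/\sigma$ | $\sqrt k+k^{1/4}/\sigma$ |
| $m\le\sigma^{-2}\le mk$ | $\sqrt k+1/\sigma$ | $\sqrt k+(mk)^{1/4}/\sqrt\sigma$ |
| $\sigma^{-2}\ge mk$ | $\sqrt{mk}$ | $\sqrt{mk}$ |

The earlier analyses charge each round the full estimation error, about $\sqrt{k/t}/\sigma$. But an arm that exposes a large error also shows a direction in which the estimate can be repaired, and only a limited number of repairs are possible. Our algorithms find these repairs.

The closest work in technique is Jin (2026), who proves the rate $\tilde\Theta(\min\{m,d\}^{1/4}\sqrt{dT})$ for dense, unperturbed problems with adaptive contexts. Two ideas that we use appear there: repair sequences aggregated by Exp4-IX, and a good arm hidden among decoys that look identical under the posterior. Our setting adds three difficulties. (1) A perturbation has norm about $\sigma\sqrt d$, and the unperturbed vector is hidden. Repairing along the observed context would reintroduce $d$, so we denoise it first. (2) Repairs must be verified from the perturbations, with $d\gg T$ and adaptively chosen data. We do this with a version of online debiasing (Deshpande et al., 2018, 2019) that needs no restricted eigenvalue condition. (3) In the lower bound the posterior is not Gaussian, and the learner's actions couple its coordinates. Our adversary decouples them by privately completing the design to an isotropic one. This is similar to the Gaussian decoupling used for spin systems (Bauerschmidt and Bodineau, 2019).

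## 2 Model and Methodology

Fix $m\ge2$, $1\le k\le d$, a horizon $T$ and $\sigma\in(0,1]$, all known to the learner. The unknown parameter satisfies $\|\theta^*\|_0\le k$ and $\|\theta^*\|_2\le1$. Let $B_p$ be the unit $\ell_p$ ball.

**Definition 1 (Perturbed Adversary; Kannan et al., 2018).** In round $t$:

- The adversary chooses *centres* $\mu_1^t,\dots,\mu_m^t\in B_2$.
- The learner sees only the contexts $x_i^t=\mu_i^t+e_i^t$, where the $e_i^t\sim\mathcal N(0,\sigma^2I)$ are fresh and independent.
- The learner picks an arm $a_t$ and sees $r^t=\langle x^t,\theta^*\rangle+\eta^t$. Here $x^t=x^t_{a_t}$, and $\eta^t\sim\mathcal N(0,1)$ is fresh.

The adversary knows $\theta^*$ and may randomize. An *oblivious* adversary fixes all centres in advance. An *adaptive* one may use past contexts, arms and rewards.

We write $\mu^t,e^t$ for the centre and perturbation of the played arm. The regret is

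$$\mathcal R=\sum_{t\le T}\Big(\max_i\langle x_i^t,\theta^*\rangle-\langle x^t,\theta^*\rangle\Big).$$

Let $\mathcal R^*_{\rm obl}$ and $\mathcal R^*_{\rm ad}$ be the infimum over learners of the supremum of $\mathbb E\mathcal R$ over parameters and adversaries of the given type. Put

$$s=\sigma^{-2},\quad \nu=\min\{s,mk\},\quad M=\min\{m,\nu\},\quad D_{\rm obl}=k+\nu,\quad D_{\rm ad}=k+\sqrt{k\nu M}.$$

The symbols $c,C$ denote positive universal constants. The notation $\tilde O,\tilde\Theta$ hides powers of $L=\log(4dmT)>2$.

The learner plays a *linear rule* if it fixes a vector $w$, possibly at random, before the current perturbations are drawn, and then picks $\arg\max_i\langle x_i^t,w\rangle$. Ties go to the smallest index. The perturbation of the chosen arm is then not Gaussian, so it cannot be treated as an i.i.d. sample. It does keep the following small-ball form of the diversity property of Kannan et al. (2018).

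**Lemma 1.** Let $\kappa=\sigma/(36\sqrt L)$. For fixed centres and fixed $w,v\in\mathbb R^d$, the linear rule $w$ satisfies $\mathbb P(|\langle x^t,v\rangle|\ge\kappa\|v\|_2)\ge1/2$.

This is enough to estimate $\theta^*$ in any one direction, even a dense one.

**Lemma 2.** There is a universal $C_0\ge1$ with the following property. Fix $n'\ge C_0L^2s$ consecutive rounds in which linear rules are played against an adaptive adversary. Let $z\in B_2$ be determined before these rounds. From $z$ and the played contexts one can compute weights $\alpha_t$ such that

$$\hat g(z;\theta)=\sum_t\alpha_t\big(r^t-\langle x^t,\theta\rangle\big)$$

satisfies, with probability at least $1-\exp(-3L)$ and simultaneously for all $\theta\in\mathbb R^d$,

$$|\hat g(z;\theta)-\langle z,\theta^*-\theta\rangle|\le C_0L^2\,\frac{\sqrt s+\|\theta^*-\theta\|_1}{\sqrt{n'}}.\tag{1}$$

Our algorithm takes a parameter $D\ge\max\{k,s\}$ and aims at regret $\sqrt{DT}$. It runs in epochs whose lengths double, starting from $n_0=\lceil64C_0^2L^4(D+k^2)\rceil$. The last epoch is cut off at $T$. In an epoch of nominal length $n\ge2n_0$, set

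$$\rho=9C_0L^2\sqrt{\frac{ks}n},\quad R=\sqrt{2k}\,\rho,\quad \epsilon=9C_0L^2\sqrt{\frac Dn},\quad N=\Big\lceil\frac{ks}D\Big\rceil,\quad \tau=\Big\lceil\frac nN\Big\rceil .$$

These choices give

$$\rho^2/\epsilon^2\le N\le k,\qquad \sigma R\le2,\qquad \tau\ge n/k\ge k,\qquad \tau N\le2n.\tag{2}$$

> **Algorithm 1: Repaired Greedy Under a Perturbed Adversary**
>
> Play the linear rule $w=0$ in the first epoch. In each later epoch:
>
> 1. Compute a $k$-sparse estimate $\hat\theta$ from the preceding epoch (Lemma 4). Set the offset $u=0$.
> 2. Split the epoch into blocks of $\tau$ rounds, the last possibly incomplete. In each round play the linear rule $w=\hat\theta+u$.
> 3. After each complete block $j+1\ge2$, denoise the contexts of block $j$ into vectors $\hat\mu_i^t\in B_2$ (Lemma 3). Let $Z_j=\{\pm\hat\mu_i^t\}$.
> 4. Then make repairs along the elements of $Z_j$ selected by one of the rules below. A *repair along $z$* replaces $u$ by the Euclidean projection of $u+\epsilon z$ onto $RB_1$.

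The centres cannot be recovered in high dimension. We only need the residuals $x-\hat\mu$ to be small in every direction that the error $\theta^*-w$ might take. Let $V=\rho B_2\cap2RB_1$. We say that vectors $\hat\mu_i^t\in B_2$ *denoise a block at level $\zeta$* if

$$\sup_{v\in V}\ \sum_{t\in\text{block}}\max_i|\langle x_i^t-\hat\mu_i^t,v\rangle|\le\tau\zeta.\tag{3}$$

**Lemma 3.** Fix a block. Each of the following holds with probability at least $1-\exp(-3L)$, and each procedure uses only the contexts of that block.

- (a) The true centres satisfy (3) at a level $\zeta_0=\tilde O(\sigma\rho)$. Hence so does a minimizer of the left side of (3).
- (b) Soft thresholding attains $\zeta=\tilde O(\sigma\rho\sqrt k)$.
- (c) For each fixed integer $\ell\ge1$, a convex program of size $\mathrm{poly}(d^\ell,m,\tau)$ attains $\zeta=\tilde O\big(\sigma\rho\,m^{1/(2\ell)}(1+\sqrt k\,\tau^{-1/(4\ell)})\big)$.

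Write $\Delta=\theta^*-\hat\theta$. A repair along $z$ is *valid* if $\langle z,\Delta-u\rangle\ge\epsilon$ just before it is made. The repairs of an epoch are *successful* if all are valid and, for each $j$, when the repairs from $Z_j$ are finished,

$$\langle z,\Delta-u\rangle\le3\epsilon\qquad\text{for all }z\in Z_j .$$

### 2.1 Oblivious Case

For an oblivious adversary, $Z_j$ is independent of earlier epochs once the centres are fixed. Old data can therefore verify a repair.

**Rule Past** ($D=k+s$). For each $z\in Z_j$, compute $\hat g(z;\hat\theta)$ from the preceding epoch. While some $z\in Z_j$ has $\hat g(z;\hat\theta)-\langle z,u\rangle>2\epsilon$, and fewer than $N$ repairs have been made in this epoch, repair along $z$.

### 2.2 Adaptive Case

An adaptive adversary can align its centres with the noise in old data. One remedy is to verify repairs on data collected after the contexts were shown.

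**Rule Future** ($D=k+\sqrt k\,s$). Proceed as in Rule Past, but compute $\hat g(z;\hat\theta)$ from block $j+1$.

Rules Past and Future are deterministic and never explore. When there are few arms, it is cheaper to guess the repairs.

**Rule Experts** ($D=k+\sqrt{mks}$, for $m\le s\le mk$). An expert is a chronological list of at most $N$ triples $(t,i,\pm)$, with repetitions allowed. Each triple prescribes a repair along $\pm\hat\mu_i^t$ when the block containing $t$ is processed. Each expert keeps its own offset $u$ and recommends the linear rule $\hat\theta+u$. The learner combines the experts by Exp4-IX (Lemma 6 in the appendix).

## 3 Regret Analysis

We first give the recovery guarantee for step 1, and then bound the regret of one epoch.

**Lemma 4.** From the preceding epoch one can compute a $k$-sparse $\hat\theta$ such that $\|\Delta\|_2\le\rho$ and $\|\Delta\|_1\le R$ with probability at least $1-d\exp(-3L)$.

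**Lemma 5.** Suppose that the conclusions of Lemma 4 hold, that Lemma 3(a) holds on every block of the epoch, and that the denoiser attains level $\zeta$. Then a sequence of valid repairs has length at most $N$. If the repairs are successful, the regret of the epoch is at most $22n\epsilon+2n\zeta+4n\zeta_0$.

The main result consists of the next two theorems.

**Theorem 1 (Upper bounds).** For all $d,k,m,T$ and $\sigma$,

$$\mathcal R^*_{\rm obl}=\tilde O\big(\sqrt{D_{\rm obl}T}+k^2\big),\qquad \mathcal R^*_{\rm ad}=\tilde O\big(\sqrt{D_{\rm ad}T}+k^2\big).$$

**Theorem 2 (Lower bounds).** Let $(\mathcal R^*,D)$ be either $(\mathcal R^*_{\rm obl},D_{\rm obl})$ or $(\mathcal R^*_{\rm ad},D_{\rm ad})$. If $d\ge128kM$ and $T\ge kD$, then

$$\mathcal R^*\ge c\sqrt{DT/\log(2m)}.$$

Consequently, $\mathcal R^*=\tilde\Theta(\sqrt{DT})$ whenever $d\ge128kM$ and $T\ge kD+k^3$.

These rates say how much perturbation is needed. Suppose $m\ge k$ and ignore logarithms. Regret $\sqrt{kT}$ is attainable exactly when $\sigma\gtrsim k^{-1/2}$ for oblivious adversaries, and exactly when $\sigma\gtrsim k^{-1/4}$ for adaptive ones. Perturbations below $(mk)^{-1/2}$ give no benefit.

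The denoiser of Lemma 3(a) and Rule Experts are not computationally efficient. The other two denoisers give efficient greedy algorithms.

**Theorem 3 (Polynomial time).** Let $D=k+s$ for oblivious adversaries and $D=k+\sqrt k\,s$ for adaptive ones. There are greedy algorithms, solving only polynomially many convex programs of polynomial size, with the following guarantees.

- (i) $\mathbb E\mathcal R=\tilde O(\sqrt{DT}+k\sqrt T)$ for all $T$.
- (ii) $\mathbb E\mathcal R=\tilde O(\sqrt{DT}+m^{1/(2\ell)}\sqrt{kT})$ for any fixed integer $\ell\ge1$ and all $T\ge k^{2\ell+1}$.

As is customary for the Lasso, we treat convex programs as solved exactly. In the range of Theorem 2, bound (i) is optimal for $k^2\le s\le mk$ (oblivious) and for $k^{3/2}\le s\le m$ (adaptive). Bound (ii) is within $\tilde O(m^{1/(2\ell)})$ of optimal for all $s\le mk$ (oblivious) and all $s\le m$ (adaptive).

## 4 Conclusion

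Against an oblivious adversary, the costs of sparsity and of a small perturbation add rather than multiply. An adaptive adversary can force polynomially more regret, but still polynomially less than earlier bounds allowed. We have not determined the logarithmic factors, or the rates for dimensions and horizons below the thresholds in Theorem 2. It also remains open how much of the table in Section 1 can be attained in polynomial time with no loss in $m$.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.
- R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.
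- Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.
- Y. Deshpande, A. Javanmard and M. Mehrabi. Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040, 2019.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423, 2018.
- G.-S. Kim and M. C. Paik. Doubly-robust Lasso bandit. arXiv:1907.11362, 2019.
- P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
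- Z. Liu, H. Wang, B. Waggoner, Y. Liu and L. Chen. A smoothed analysis of online Lasso for the sparse linear contextual bandit problem. arXiv:2007.08561, 2020.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
- Z. Ren and Z. Zhou. Dynamic batch learning in high-dimensional sparse linear contextual bandits. arXiv:2008.11918, 2020.
- V. Sivakumar, Z. S. Wu and A. Banerjee. Structured linear contextual bandits: A sharp and geometric smoothed analysis. arXiv:2002.11332, 2020.

## Appendix

**Fact 1 (Standard Gaussian bounds).** Let $g$ be a standard Gaussian vector.

- (i) If $f$ is 1-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef(g)+y)\le\exp(-y^2/2)$.
- (ii) An $n\times d'$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt{d'}+y$ with probability at most $\exp(-y^2/2)$.
- (iii) A polynomial $P(g)$ of degree at most $2\ell$ satisfies $\|P\|_{L^q}\le(q-1)^\ell\|P\|_{L^2}$ for $q\ge2$.
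- (iv) For $m\ge2$, $\mathbb E\max_{i\le m}g_i\ge c\sqrt{\log 2m}$ and $\mathbb E\max_{i\le m}g_i^2\le C\log 2m$.
- (v) If each $\alpha_t$ is determined before $\eta^t$ is drawn, then $\mathbb P(|\sum\alpha_t\eta^t|>y,\ \sum\alpha_t^2\le v)\le2\exp(-y^2/(2v))$.

**Fact 2 (Smoothness of $\ell_p$; see Ball et al., 1994).** For $p\ge2$, the function $\psi=\frac12\|\cdot\|_p^2$ satisfies $\psi(y+h)\le\psi(y)+\langle\nabla\psi(y),h\rangle+\frac{p-1}2\|h\|_p^2$.

We use two consequences of Gaussian tail bounds throughout. First, the event

$$\mathcal E=\{\|e_i^t\|_\infty\le3\sigma\sqrt L\text{ for all }i,t\}$$

fails with probability at most $\frac12\exp(-3.5L)$. Second, the regret of any arm in round $t$ is at most $2+2\max_i|\langle e_i^t,\theta^*\rangle|$, which has second moment $O(L)$. By Cauchy–Schwarz, an event of probability $O(1/T)$ contributes only $\tilde O(\sqrt T)$ to any expected regret.

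**Lemma 6 (Exp4-IX; Neu, 2015).** Suppose $K\ge2$ experts each recommend an arm in each of $n\le T$ rounds. There is a learner that draws an expert before seeing the current contexts, follows it, and satisfies

$$\mathbb E\big[\text{its regret}-\text{the smallest regret of an expert}\big]=\tilde O\big(\sqrt{mn\log K}\big).$$

*Proof.* We include the argument because we need the minimum inside the expectation. Clip $\langle x_i^t,\theta^*\rangle+\eta^t$ to $[-B,B]$, where $B=1+6\sqrt L$, and map it affinely and decreasingly to a loss $y_i^t\in[0,1]$. Clipping occurs with probability at most $T^{-3}$, so its effect is $\tilde O(1)$.

Use exponential weights with rate $\gamma$ on the estimates $\hat y_i^t=y_i^t\mathbf 1\{a_t=i\}/(p_i^t+\gamma)$. Here $p_i^t$ is the total weight of the experts recommending arm $i$. Let $i_t(f)$ be the recommendation of expert $f$. The usual potential bound gives

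$$\sum_{t,i}p_i^t\hat y_i^t\le\min_f\sum_t\hat y^t_{i_t(f)}+\frac{\log K}\gamma+\frac\gamma2\sum_{t,i}p_i^t(\hat y_i^t)^2 .$$

Taking expectations over $a_t$ alone,

$$\mathbb E\sum_ip_i\hat y_i\ge\sum_ip_iy_i-\gamma m,\qquad \mathbb E\sum_ip_i\hat y_i^2\le m,\qquad \mathbb E\exp(\gamma\hat y_i)\le1+\gamma y_i .$$

The last inequality uses $\gamma y/(p+\gamma)\le\log(1+\gamma y/p)$. It shows that $\exp\big(\gamma\sum_t(\hat y^t_{i_t(f)}-y^t_{i_t(f)})\big)$ is a supermartingale for each $f$. Hence $\mathbb E\max_f\sum_t(\hat y^t_{i_t(f)}-y^t_{i_t(f)})\le(\log K)/\gamma$.

The expected excess loss is therefore at most $2(\log K)/\gamma+\frac32\gamma mn$. Optimize $\gamma$ and multiply by $2B$. ∎

### Proof of Lemma 1

Drop the index $t$ and assume $\|v\|_2=1$. If $w=0$, arm 1 is played, and the bound on the Gaussian density gives the claim.

Otherwise normalize $\|w\|_2=1$ and let $\xi_i=\langle e_i,w\rangle/\sigma$. The chosen arm $a$ is a function of $\xi$. If $|\langle v,w\rangle|\le1/\sqrt2$, then given $\xi$ the variable $\langle x_a,v\rangle$ is Gaussian with variance at least $\sigma^2/2$. The density bound again gives the claim.

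If $|\langle v,w\rangle|>1/\sqrt2$, condition on the components of all the $e_i$ orthogonal to $w$. The event $|\langle x_a,v\rangle|<\kappa$ becomes $\xi_a\in J_a$, for fixed intervals $J_i$ of length at most $2\sqrt2\kappa/\sigma$.

The function $G_i(y)=\mathbb P(a=i\mid\xi_i=y)$ is nondecreasing, so $\mathbb P(a=i)\ge G_i(y)\,\mathbb P(\xi_i>y)$. Let $\phi$ be the standard normal density and $A=\sqrt{2L}$. The hazard rate $\phi(y)/\mathbb P(\xi_i>y)$ is increasing, and at $y=A$ it is at most $A+1/A\le2A$. Thus $\phi(y)G_i(y)\le2A\,\mathbb P(a=i)$ for all $y\le A$. It follows that

$$\mathbb P(\xi_a\in J_a)\le\mathbb P\big(\max_i\xi_i>A\big)+\sum_i2A\,\mathbb P(a=i)\,|J_i|\le\frac14+\frac8{36}<\frac12 .\qquad∎$$

### Proof of Lemma 2

We write $z$ as $\sum_t\alpha_tx^t$ plus a remainder that is small in $\ell_\infty$. Set

$$p=2L,\qquad J=\lceil2L\rceil,\qquad \gamma=\frac{32J}{\kappa^2n'},\qquad \beta=\frac1{100\gamma\sigma^2L^2}.$$

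For $C_0$ large enough, $\gamma\le1/2$ and $n'\ge32L$. Define

$$\Phi(y)=\min_{y'+y''=y}\ \tfrac12\|y'\|_2^2+\tfrac\beta2\|y''\|_p^2 .$$

**The weights.** Run $J$ stages, the first with input $z$. A stage with input $y_0$ starts at $y=y_0$ and repeats the following step. Compute the optimal split $y=y'+y''$.

- If $\|y'\|_2\le\|y_0\|_2/2$, end the stage, set $y''$ aside, and pass $y'$ to the next stage.
- Otherwise take the next unused round $t$, put $\alpha_t=\gamma\langle x^t,y'\rangle$, and replace $y$ by $y-\alpha_tx^t$.

Stop if the rounds run out, and give unused rounds weight zero. The vector $y'$ is determined before round $t$, and $\alpha_t$ is determined before $\eta^t$.

**The potential decreases.** Work on $\mathcal E$. There $(p-1)\|e^t\|_p^2\le2L\,d^{1/L}\cdot9\sigma^2L\le50\sigma^2L^2$. The optimal split satisfies $y'=\beta\nabla\psi(y'')$. Using the split $(y'-\alpha_t\mu^t,\ y''-\alpha_te^t)$ and Fact 2,

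$$\Phi(y-\alpha_tx^t)\le\Phi(y)-\alpha_t\langle x^t,y'\rangle+\frac{\alpha_t^2}2\big(1+50\beta\sigma^2L^2\big)\le\Phi(y)-\frac{\alpha_t^2}{2\gamma}.$$

Since $\Phi(y_0)\le\|y_0\|_2^2/2$, each stage satisfies

$$\sum\alpha_t^2\le\gamma\|y_0\|_2^2,\qquad \|y''\|_\infty\le\|y_0\|_2/\sqrt\beta .\tag{4}$$

**All stages finish.** Call a used round a hit if $|\langle x^t,y'\rangle|\ge\kappa\|y'\|_2$. A hit has $\alpha_t^2\ge\gamma^2\kappa^2\|y_0\|_2^2/4$. By (4), there are at most $4J/(\gamma\kappa^2)=n'/8$ hits in total. By Lemma 1, each used round is a hit with conditional probability at least $1/2$. By Azuma's inequality, the probability that all $n'$ rounds are used with at most $n'/8$ hits is at most $\exp(-n'/8)\le\exp(-4L)$.

**The error.** The input norms at least halve from stage to stage. When all stages finish, (4) therefore gives

$$\sum_t\alpha_t^2\le2\gamma,\qquad \Big\|z-\sum_t\alpha_tx^t\Big\|_\infty\le\frac2{\sqrt\beta}+2^{-J}\le\frac{CL^2}{\sqrt{n'}} .$$

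By Fact 1(v), $|\sum_t\alpha_t\eta^t|\le4\sqrt{\gamma L}\le CL^2\sqrt{s/n'}$ outside a further event of probability $2\exp(-4L)$. Now (1) follows from Hölder's inequality and the identity

$$\hat g(z;\theta)-\langle z,\theta^*-\theta\rangle=\Big\langle\sum_t\alpha_tx^t-z,\ \theta^*-\theta\Big\rangle+\sum_t\alpha_t\eta^t .$$

The three failure probabilities sum to less than $\exp(-3L)$. ∎

### Proof of Lemma 3

We may assume that the block is complete, by padding it with independent perturbations.

**(a)** Fix one arm $i_t$ and one sign for each round. Then $\sum_t\pm e_{i_t}^t=\sigma\sqrt\tau\,g$ with $g$ standard Gaussian. Let $f(g)$ be the Euclidean distance from $g$ to $\sqrt{2L}B_\infty$. This function is 1-Lipschitz, and

$$\mathbb Ef(g)^2=d\,\mathbb E\big(|g_1|-\sqrt{2L}\big)_+^2\le d\exp(-L)\le1 .$$

There are $(2m)^\tau\le\exp(\tau L)$ choices of arms and signs. By Fact 1(i), all of them satisfy $f(g)\le1+\sqrt{10\tau L}$ with probability at least $1-\exp(-4L)$. On that event, for every $v$,

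$$\sum_t\max_i|\langle e_i^t,v\rangle|\le\sigma\sqrt\tau\Big(\big(1+\sqrt{10\tau L}\big)\|v\|_2+\sqrt{2L}\,\|v\|_1\Big).$$

Since $\tau\ge k$, this is at most $C\tau\sigma\rho\sqrt L$ on $V$.

**(b)** Soft-threshold each coordinate of $x_i^t$ at $3\sigma\sqrt L$, then project onto $B_2$. On $\mathcal E$, each thresholded coordinate is no larger in magnitude than the corresponding coordinate of $\mu_i^t$, so the projection does nothing. Thus $\|x_i^t-\hat\mu_i^t\|_\infty\le3\sigma\sqrt L$, and (3) holds with $\zeta=6\sigma R\sqrt L$.

**(c)** We use a moment relaxation in the style of Hopkins and Li (2018) and Kothari et al. (2018). Let $\mathcal A$ be the set of fully symmetric tensors of order $2\ell$ that satisfy three conditions:

- they are positive semidefinite as $d^\ell\times d^\ell$ matrices;
- their trace is at most $\rho^{2\ell}$;
- their entrywise $\ell_1$ norm is at most $(2R)^{2\ell}$.

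This set contains $v^{\otimes2\ell}$ for every $v\in V$. Choose $\hat\mu_i^t\in B_2$ to minimize

$$\Psi(\hat\mu)=\max_{A\in\mathcal A}\sum_{t,i}\big\langle A,(x_i^t-\hat\mu_i^t)^{\otimes2\ell}\big\rangle .$$

The second derivative of $y\mapsto\langle A,y^{\otimes2\ell}\rangle$ in direction $h$ is $2\ell(2\ell-1)\langle A,(h\otimes y^{\otimes(\ell-1)})^{\otimes2}\rangle\ge0$. So $\Psi$ is convex, and a semidefinite program gives its value and a subgradient.

By Wick's formula, $\langle A,\mathbb E(e_i^t)^{\otimes2\ell}\rangle=(2\ell-1)!!\,\sigma^{2\ell}\operatorname{tr}A$. Each entry of $\sum_{t,i}\big((e_i^t)^{\otimes2\ell}-\mathbb E(e_i^t)^{\otimes2\ell}\big)$ has variance at most $C_\ell m\tau\sigma^{4\ell}$. Apply Fact 1(iii) with $q=(2\ell+4)L$, then Markov's inequality and a union bound over the $d^{2\ell}$ entries. With probability at least $1-\exp(-4L)$, all entries are at most $C_\ell L^\ell\sigma^{2\ell}\sqrt{m\tau}$ in magnitude. Then

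$$\Psi(\hat\mu)\le\Psi(\mu)\le C_\ell\,\sigma^{2\ell}\big(m\tau\rho^{2\ell}+L^\ell\sqrt{m\tau}\,R^{2\ell}\big).$$

By Hölder's inequality, (3) holds with $\zeta=(\Psi(\hat\mu)/\tau)^{1/(2\ell)}$, which is of the stated order. ∎

### Proof of Lemma 4

Apply Lemma 2 to the $n/2$ rounds of the preceding epoch and to each standard basis vector $\mathbf b_1,\dots,\mathbf b_d$. Assume that all $d$ conclusions hold.

Given a $k$-sparse $\theta$, define $\tilde\theta_j=\theta_j+\hat g(\mathbf b_j;\theta)$. Then $\|\tilde\theta-\theta^*\|_\infty\le\xi$, where $\xi$ is the right side of (1) with $n'=n/2$. Let $\theta^+$ keep the $k$ entries of $\tilde\theta$ that are largest in magnitude.

Kept entries have error at most $\xi$. If an entry $j$ in the support of $\theta^*$ is dropped, then some entry outside the support is kept. Hence $|\tilde\theta_j|\le\xi$ and $|\theta_j^*|\le2\xi$. Using $n\ge128C_0^2L^4k^2$,

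$$\|\theta^+-\theta^*\|_2\le2\sqrt{2k}\,\xi\le4C_0L^2\sqrt{ks/n}+\tfrac12\|\theta-\theta^*\|_2 .$$

Since (1) holds for all $\theta$ at once, we may iterate this map on the same data. Starting from $0$, after $\lceil\log_2n\rceil$ steps the error is at most $8C_0L^2\sqrt{ks/n}+1/n\le\rho$. The error is $2k$-sparse, so its $\ell_1$ norm is at most $R$. ∎

### Proof of Lemma 5

Projection onto $RB_1$ is nonexpansive, and $\Delta\in RB_1$. A valid repair $u\to u^+$ therefore satisfies $\|u^+-u\|_2\le\epsilon$ and

$$\|\Delta-u^+\|_2^2\le\|\Delta-u\|_2^2-2\epsilon\langle z,\Delta-u\rangle+\epsilon^2\le\|\Delta-u\|_2^2-\epsilon^2 .$$

As in the perceptron argument, there are at most $\rho^2/\epsilon^2\le N$ valid repairs. Moreover, $\Delta-u\in V$ throughout.

Let $u_j$ be the offset during block $j$, and let $N_j$ be the number of repairs made at its end. The regret in a round of block $j$ is at most $2\max_i|\langle x_i^t,\Delta-u_j\rangle|$.

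Suppose block $j+1$ exists and is complete. When the repairs from $Z_j$ are finished, the offset is within $\epsilon(N_j+N_{j+1})$ of $u_j$. Success and (3) give

$$\sum_{t\in\text{block }j}\max_i|\langle x_i^t,\Delta-u_j\rangle|\le\tau\big(3\epsilon+\epsilon(N_j+N_{j+1})+\zeta\big).$$

These blocks contribute at most $3n\epsilon+2\tau N\epsilon+n\zeta\le7n\epsilon+n\zeta$ in total.

At most two blocks remain. Using the true centres and Lemma 3(a), each contributes at most $\tau(\rho+\zeta_0)$. By (2), this is at most $2n\epsilon+n\zeta_0$. Adding the contributions and doubling proves the lemma. ∎

### Proof of Theorems 1 and 3

All three rules have $D\ge\max\{k,s\}$ and play linear rules in every round, so the preceding lemmas apply. We invoke Lemmas 2 and 3 at most $O((d+m)T)$ times. The total failure probability is $O(1/T)$, which costs $\tilde O(\sqrt T)$. The first epoch costs

$$\tilde O\big(\min\{T,D+k^2\}\big)=\tilde O\big(\sqrt{DT}+\min\{k^2,k\sqrt T\}\big).\tag{5}$$

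There are $O(L)$ later epochs, each with $n\le2T$.

**Rules Past and Future.** For Rule Past, condition on all centres and on the perturbations of the current epoch. This fixes every $Z_j$ and leaves the law of the preceding epoch, given the centres, unchanged. So Lemma 2 applies with $n'=n/2$, and $s/n'\le2D/n$.

For Rule Future, $Z_j$ is determined before block $j+1$ begins. Here $N\le\lceil\sqrt k\rceil$, so $sN\le2D$. With $n'=\tau$ we again have $s/n'\le2D/n$. This also gives $n'\ge C_0L^2s$, so Lemma 2 applies.

In both cases, (1) and (2) yield

$$|\hat g(z;\hat\theta)-\langle z,\Delta\rangle|\le C_0L^2(1+\sigma R)\sqrt{2D/n}\le\epsilon\qquad\text{for all }z\in Z_j .$$

Every repair is therefore valid. The cap $N$ never interrupts the loop, since otherwise $N+1$ valid repairs would be possible. When the loop ends, $\langle z,\Delta-u\rangle\le3\epsilon$ on $Z_j$. So the repairs are successful.

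We have $n\epsilon=\tilde O(\sqrt{Dn})$ and $n\sigma\rho=\tilde O(\sqrt{kn})$. By Lemma 5, the epoch costs

$$\tilde O\big(\sqrt{Dn}\big)+2n\zeta .\tag{6}$$

**Rule Experts.** Consider the list that, for each $j$, makes valid repairs from $Z_j$ until none is available. By Lemma 5 it has length at most $N$, so it is one of the experts. It is successful, so its regret is bounded by (6).

There are at most $(2mT+1)^N\le\exp(NL)$ experts. By Lemma 6 the learner pays an additional $\tilde O(\sqrt{mnN})$. Since $m\le s$,

$$mN\le m+mks/D\le2\sqrt{mks}\le2D .$$

Thus (6) also bounds the learner's expected regret in the epoch.

**Theorem 1.** Use denoiser (a), for which $n\zeta=\tilde O(\sqrt{kn})$. By (5) and (6), the total regret is $\tilde O(\sqrt{DT}+k^2)$. The rules cover the following ranges.

- If $s\le mk$, Rule Past has $D=D_{\rm obl}$.
- If $s\le m$, Rule Future has $D=D_{\rm ad}$.
- If $m\le s\le mk$, Rule Experts has $D=D_{\rm ad}$.

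If $s>mk$, both targets equal $k+mk$, and the standard covering argument suffices. Take as experts the linear rules given by the $k$-sparse vectors in $B_2$ with entries in $(kT)^{-1}\mathbb Z$. There are at most $\exp(2kL)$ of them. One is within $1/T$ of $\theta^*$ in $\ell_1$, and on $\mathcal E$ its total regret is $\tilde O(1)$. Lemma 6 gives $\tilde O(\sqrt{mkT})$.

**Theorem 3.** Use Rule Past or Rule Future. Apart from denoising, the only optimizations are the splits in Lemma 2 and the projections onto $RB_1$.

Denoiser (b) has $n\zeta=\tilde O(k\sqrt n)$, which with (5) and (6) proves (i). For denoiser (c), the bound $\tau\ge n/k$ gives

$$n\zeta=\tilde O\Big(m^{1/(2\ell)}\sqrt{kn}\,\big(1+\sqrt k\,(k/n)^{1/(4\ell)}\big)\Big).$$

This expression increases with $n$. At $n=2T$ with $T\ge k^{2\ell+1}$, it is $\tilde O(m^{1/(2\ell)}\sqrt{kT})$. In that range we also have $k^2\le\sqrt{kT}$, which proves (ii). ∎

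### Proof of Theorem 2

In this proof, $N$ and $n$ denote the number and the length of phases. Put

$$L_m=\log 2m,\qquad h^2=\frac{c_0\nu}{L_mT},\qquad m'=\max\{2,\lceil M\rceil\},$$

where $c_0$ is a sufficiently small universal constant. We will use

$$\sigma^2\le1/\nu,\qquad \nu\le kM,\qquad \nu\le D,\qquad M\le m'\le\min\{m,2M\}.$$

Every parameter below has at most $k$ nonzero entries, each of magnitude $h$. Its norm is at most 1 because $T\ge k\nu$. Centres that are not specified are zero.

We use the standard testing bound of Auer et al. (2002). Let $n_i$ count the plays of arm $i$ in a phase of length $n$. By the inequalities of Pinsker and Jensen, any laws $P_0,\dots,P_{m'}$ satisfy

$$\frac1{m'}\sum_{i=1}^{m'}\mathrm{KL}(P_0\|P_i)\le\frac18\quad\Longrightarrow\quad\frac1{m'}\sum_{i=1}^{m'}\mathbb E_in_i\le\frac n{m'}+\frac n4\le\frac{3n}4 .\tag{7}$$

**Step 1: zero centres.** Let all centres be zero, and let $\theta^*$ be uniform on $\{\pm h\}^k\times\{0\}^{d-k}$. Let $\mathcal H$ be the history before a given round, and put $\bar\theta=\mathbb E[\theta^*\mid\mathcal H]$. Comparing with the law under the zero parameter and using Fact 1(iv), the mutual information satisfies

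$$I(\theta^*;\mathcal H)\le CTL_m\sigma^2kh^2\le Cc_0k .$$

The coordinates of $\theta^*$ are independent, so Pinsker's inequality gives $\mathbb E\|\bar\theta\|_2^2\le2h^2I(\theta^*;\mathcal H)\le kh^2/4$.

Let $\gamma_m$ be the expected maximum of $m$ independent standard normals. The best arm has expected reward $\sigma\gamma_mh\sqrt k$. The learner's expected reward is at most $\sigma\gamma_m\mathbb E\|\bar\theta\|_2$, which is at most half as much. Hence, for both types of adversary,

$$\mathcal R^*\ge cQ,\qquad\text{where }Q=T\sigma h\sqrt{kL_m}=\sqrt{c_0\,\sigma^2\nu\,kT}.\tag{8}$$

**Step 2: reduction to the centres.** Define the *centre regret* by replacing each $x_i^t$ with $\mu_i^t$ in $\mathcal R$. It is nonnegative. It exceeds $\mathcal R$ by at most $2\sum_t\max_i|\langle e_i^t,\theta^*\rangle|$, whose expectation is at most $CQ$.

Suppose some prior and adversary force expected centre regret $G$ on every learner. Then $\mathcal R^*\ge G-CQ$, and together with (8) this gives $\mathcal R^*\ge c(G+Q)$.

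If $\nu=s$, then $Q=\sqrt{c_0kT}$. If $\nu=mk$, then $D-k\ge k$. In either case it suffices to show

$$G\ge c\sqrt{(D-k)T/L_m}.\tag{9}$$

**Step 3: oblivious adversary.** Use $N=\lceil\nu/m'\rceil\le k$ phases of length $n=\lfloor T/N\rfloor$, and $N$ disjoint groups of $m'$ coordinates. Independently in each group, one uniformly chosen coordinate of $\theta^*$ equals $h$. In phase $j$, the centres of arms $1,\dots,m'$ are the basis vectors of group $j$.

Condition on all groups other than $j$. Let $P_i$ be the law of the interaction when the $i$-th coordinate of group $j$ is chosen, and $P_0$ the law when group $j$ is set to zero. Then

$$\mathrm{KL}(P_0\|P_i)\le h^2\,\mathbb E_0n_i+CTL_m\sigma^2h^2 .$$

Since $n/m'\le T/\nu$, the average over $i$ is at most $Cc_0\le1/8$. By (7), each phase has expected centre regret at least $hn/4$. So $G\ge hT/8$, which gives (9).

**Step 4: adaptive adversary.** Let

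$$b=\big\lfloor\sqrt{kM/\nu}\big\rfloor\ge1,\qquad N=\lfloor k/b\rfloor,\qquad n=\lfloor T/N\rfloor,\qquad q=64m'.$$

We have $k/(2b)\le N\le2\sqrt{k\nu/M}$ and $T\ge k\sqrt{k\nu M}$. Therefore

$$n\ge kM/4,\qquad bn\le2TM/\nu .\tag{10}$$

Take $N$ disjoint *sectors*, each made of $b$ groups of $q$ coordinates. Independently in each group, one uniformly chosen coordinate of $\theta^*$ equals $h$. This uses $d'=Nbq\le128kM\le512n$ coordinates. From now on, all vectors are restricted to these coordinates.

Let $\lambda=C_1nL_m/\nu$. Call the array of all perturbations *good* if, for every phase and every sequence of arms $(i_t)$,

$$\sum_{t\in\text{phase}}e_{i_t}^t(e_{i_t}^t)^\top\preceq\lambda I .$$

Apply Fact 1(ii) with a union bound over the $Nm^n\le4nm^n$ cases. For a large universal $C_1$, the array is good with probability at least $1/2$. The array is independent of $\theta^*$, of the reward noise and of all private randomness. For the analysis, we condition on a good array.

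*The adversary.* After phase $l$, it forms

$$\Gamma_l=\lambda I-\sum_{t\in\text{phase }l}e^t(e^t)^\top$$

and privately draws $Y_l=\Gamma_l^{1/2}\theta^*+\xi_l$, where $\xi_l$ is a fresh standard Gaussian vector. If $\Gamma_l\not\succeq0$, which cannot happen on a good array, it plays zero centres from then on.

Before phase $j$, it computes

$$W=\sum_{t\text{ before phase }j}\big(r^t-\langle\mu^t,\theta^*\rangle\big)e^t+\sum_{l<j}\Gamma_l^{1/2}Y_l .$$

Let $\pi$ be the law of a random set that contains, independently for each group of sector $j$, one coordinate $\iota$ chosen with probability proportional to $\exp(hW_\iota)$.

The adversary draws $i^*$ uniformly from $\{1,\dots,m'\}$ and lets $S_{i^*}$ be the support of $\theta^*$ in sector $j$. It draws the other sets $S_i$ independently from $\pi$. Throughout phase $j$ it plays

$$\mu_i=b^{-1/2}\mathbf 1_{U_i},\qquad U_i=S_i\setminus\bigcup_{i'\ne i}S_{i'} .$$

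This strategy uses only $\theta^*$, the past and private randomness.

*The good arm is hidden.* Condition on everything generated before phase $j$, including the $Y_l$ and the earlier sets, but not on the noise variables $\eta^t$ and $\xi_l$. Condition also on all sectors of $\theta^*$ other than $j$.

Earlier centres are supported on earlier sectors. Given those sectors and the recorded data, the rules that generated these centres do not involve sector $j$. So sector $j$ enters the likelihood only through the observations $r^t-\langle\mu^t,\theta^*\rangle=\langle e^t,\theta^*\rangle+\eta^t$ and the $Y_l$.

The combined Gram matrix of these observations is exactly $\Lambda I$, where $\Lambda=(j-1)\lambda$. The likelihood is thus proportional to

$$\exp\big(\langle W,\theta^*\rangle-\Lambda\|\theta^*\|_2^2/2\big).$$

The norm of $\theta^*$ is constant under the prior. Hence the support in sector $j$ has conditional law $\pi$. It follows that $S_1,\dots,S_{m'}$ are i.i.d. and independent of $i^*$. In particular, $i^*$ is still uniform after we also condition on these sets.

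*The good arm is found slowly.* Under this conditioning, let $P_i$ be the law of phase $j$ when $i^*=i$. Let $P_0$ be its law with the same centres and with sector $j$ of the parameter set to zero. Since $U_{i'}\cap S_i=\emptyset$ for $i'\ne i$, and the array is good,

$$\mathrm{KL}(P_0\|P_i)=\tfrac12\,\mathbb E_0\sum_{t\in\text{phase }j}\langle\mu^t+e^t,h\mathbf 1_{S_i}\rangle^2\le bh^2\,(\mathbb E_0n_i+\lambda).$$

By (10) and $M\le\nu$, the average over $i$ is at most

$$bh^2n\,\frac{1+C_1L_m}M\le2c_0(1+C_1)\le\frac18 .$$

So (7) gives $\mathbb En_{i^*}\le3n/4$.

*The good arm has a large gap.* Now condition only on $\theta^*$ and the array. We have

$$W-\Lambda\theta^*=\sum_t\eta^te^t+\sum_l\Gamma_l^{1/2}\xi_l .$$

The terms are conditionally centred Gaussians whose conditional covariances sum to $\Lambda I$. Computing the moment generating function by successive conditioning shows that $W\sim\mathcal N(\Lambda\theta^*,\Lambda I)$.

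Let $\omega=\Lambda h^2\le C_1c_0\le1$. Fix a group of sector $j$, with true coordinate $\iota^*$. By the harmonic–arithmetic mean inequality, a given decoy set contains $\iota^*$ with probability at most

$$\mathbb E\,\frac{\exp(hW_{\iota^*})}{\sum_{\iota\ne\iota^*}\exp(hW_\iota)}\le\mathbb E\exp(hW_{\iota^*})\cdot\frac{\sum_{\iota\ne\iota^*}\mathbb E\exp(-hW_\iota)}{(q-1)^2}=\frac{\exp(2\omega)}{q-1}.$$

There are $m'-1$ decoys, and $(m'-1)\exp(2)/(q-1)\le1/8$. Therefore $f=|U_{i^*}|/b\in[0,1]$ satisfies $\mathbb Ef\ge7/8$.

*Conclusion.* The centre of arm $i^*$ has value $h\sqrt b\,f$, and all other centres have value zero. The centre regret of the phase is

$$h\sqrt b\,f\,(n-n_{i^*})\ge h\sqrt b\,(fn-n_{i^*}),$$

whose expectation on a good array is at least $h\sqrt b\,n/8$. Sum over the phases, and recall that $Nn\ge T/2$ and that the array is good with probability at least $1/2$. This gives $G\ge hT\sqrt b/32$. Since $\nu b\ge\frac12\sqrt{k\nu M}$, inequality (9) follows. ∎
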